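# Conical Perimeter Defense: A Counterexample for Stay Near Perimeter and a Simpler Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vehicle that defends a conical perimeter against radially moving intruders. Bajaj et al. state that, under two conditions on the parameters, their Stay Near Perimeter algorithm is $\frac{3n_s-1}{2}$-competitive, where $n_s$ is the number of sectors it uses. We show that this algorithm can have an unbounded competitive ratio under those conditions. We then prove the stated ratio, under the same two conditions, for a simpler algorithm. The proof is a pigeonhole argument. Their text also mentions a weaker form of the second condition. Under that form, another algorithm attains the ratio $n_s+1$ if $n_s\ge3$ and the half-angle of the cone is at most $\sqrt3$, and $\frac{3n_s+3}{2}$ in general.

## I. Introduction

This paper concerns a single vehicle that guards the inner part of a planar cone. Intruders appear on the outer boundary at arbitrary times and places and head for the apex. The vehicle learns of each one only when it appears, and tries to capture as many as it can.

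Such problems have been studied for stochastic arrivals [3]. They have also been studied by competitive analysis [4], which compares an online algorithm with one that knows the future, on a line [2], in a cone [1] and on trees [5]. Our subject is Theorem IV.7 of [1], which we regard as its main theorem. It asserts that the Stay Near Perimeter (SNP) algorithm is $\frac{3n_s-1}{2}$-competitive under conditions (1) and (2) below. The argument extends a charging scheme from [2], with four types of captured intervals and three types of traces. We know of no other proof and of no correction.

Our contributions are the following.

1. The assertion about SNP is false (Theorem III.1). The theorem therefore cannot be proved as worded, and the algorithm has to change.
2. Under exactly conditions (1) and (2), a simpler algorithm is $\frac{3n_s-1}{2}$-competitive (Theorem IV.2). The complete proof is in Section IV-A and uses no charging scheme.
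3. Condition (2) may be a misprint for the weaker condition (2′) below, and our short proof does rely on (2). Under (1) and (2′), a separate argument gives the ratio $n_s+1\le\frac{3n_s-1}{2}$ when $n_s\ge3$ and the half-angle is at most $\sqrt3$. In the other cases it gives $\frac{3n_s+3}{2}$, which misses the stated ratio by $2$ (Theorem IV.5).

Our first algorithm borrows the idea of serving the fullest group in each epoch from the Compare and Capture algorithms of [1], [2], and applies it to many rays. Our second uses the method of conditional expectations [6], in the spirit of the derandomization of online algorithms in [7]. Random patrols facing an adversary who watches the patroller, and oscillations with a random phase, are familiar from patrolling games [8], [9].

Section II sets up the model and Section III gives the counterexample. Section IV presents the two algorithms, Section V compares the bounds, and Section VI states what remains open.

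## II. Problem Description

We use the model of [1]. In polar coordinates, the environment $\mathcal E(\theta)$ consists of the points $(y,\alpha)$ with $y\le1$ and $|\alpha|\le\theta$, where $0<\theta\le\pi$. The perimeter has radius $\rho<1$.

An input $\mathcal I$ is a finite set of intruders. Each is released at radius $1$ at some time $t\ge0$ and moves radially inward at speed $v<1$. It is *due* at the perimeter at time $t+\frac{1-\rho}{v}$.

The vehicle starts at the origin, stays in $\mathcal E(\theta)$ and has speed at most $1$. It captures every intruder that comes within distance $r$ of it by that intruder's due time, where $0<r<\rho$. An online algorithm steers the vehicle using only the releases so far. The four parameters form a problem instance $\mathcal P(\theta,\rho,v,r)$.

**Definition 1 (Competitive Ratio).** An online algorithm is *$c$-competitive* for $\mathcal P$ if, on every input, it captures at least $1/c$ times as many intruders as the best trajectory chosen with knowledge of the whole input.

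As in [1], put $\theta_s=\arctan(r/\rho)$ and $n_s=\lceil\theta/\theta_s\rceil$. We abbreviate these to $s$ and $n$, so that $s<\pi/4$ and $(n-1)s<\theta\le ns$. Let

$$R=\frac{\rho}{\cos s},\qquad D=2R\,\sin\big(\min\{(n-1)s,\ \pi/2\}\big).$$

The hypotheses of [1, Theorem IV.7] are

$$3D\le\frac{1-\rho}{v},\tag{1}$$

$$\frac{2}{\rho\cos s}\le 2D.\tag{2}$$

In place of (2), the description of SNP in [1] asks for the weaker condition

$$\frac{\rho}{\cos s}\le 2D.\tag{2$'$}$$

Either form implies $D>0$, and hence $n\ge2$.

*Problem Statement:* Find an online algorithm that is $\frac{3n-1}{2}$-competitive whenever (1) and (2) hold.

## III. Limit of Stay Near Perimeter

We first recall SNP. It uses sectors $N_1,\dots,N_n$ of angle $2s$, each with a resting point at radius $R$ on its bisector. Time $0$ is the first release, and $S_l^k$ is the set of intruders released in $N_l$ during $[(k-1)D,kD]$. At time $D$ the vehicle leaves the origin for the resting point of the sector with the largest $|S_l^1|$.

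Suppose that the vehicle rests in $N_i$ at comparison $j$. When (1) is an equality, this comparison takes place at time $(j+3)D$. It has two parts.

- **C1.** Give $N_i$ the score $|S_i^{j+1}|+|S_i^{j+2}|+|S_i^{j+3}|$, and every other $N_l$ the score $|S_l^{j+2}|+|S_l^{j+3}|$. Let $N_o$ have the highest score.
- **C2.** If $o\ne i$ and $|S_o^{j+2}|\ge|S_i^{j+1}|$, move to $N_o$. Otherwise stay for $D$ time units.

Only the winner of C1 is tested in C2. Two sectors can therefore take turns winning C1 and failing C2.

**Theorem III.1 (SNP can fail to be competitive).** *The instance $\theta=\pi/2$, $\rho=4/5$, $r=\rho/\sqrt3$, $v=1/24$ satisfies (1) and (2), and SNP is not $c$-competitive on it for any constant $c$.*

*Proof.* Here $s=\pi/6$, $n=3$ and $D=8/5$. Both sides of (1) equal $24/5$, and (2) reads $5/\sqrt3\le16/5$, which holds.

Fix an even $K\ge4$. Let $t_1=0$ and $t_k=(k-\frac12)D$ for $k\ge2$. The input has two parts.

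- For $1\le k\le K$, one intruder is released at time $t_k$ at angle $-\theta$, in $N_1$.
- For $4\le k\le K$, a burst of $k$ intruders is released at time $t_k$. It lies on the bisector of $N_2$ if $k$ is even, and of $N_3$ if $k$ is odd.

SNP goes to $N_1$, and no other sector has a positive score before comparison $1$. Consider comparison $j$, where $1\le j\le K-3$, with the vehicle still in $N_1$. Sector $N_1$ scores $3$, the sector of burst $j+3$ scores $j+3$, and the third sector scores at most $j+2$. So C1 selects the sector of burst $j+3$. For that sector $|S_o^{j+2}|=0<1=|S_1^{j+1}|$, and the vehicle stays.

Thus the vehicle remains on the bisector of $N_1$ until time $(K+1)D$. Until then, its distance from every burst that has not passed the perimeter is at least $\rho\sin(\pi/3)>r$. Burst $k$ is due at time $(k+\frac52)D$, so all bursts with $k\le K-2$ are lost. Hence SNP captures fewer than $3K$ intruders.

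A vehicle parked at the resting point of $N_2$ captures $4+6+\dots+K\ge K^2/4$ intruders. The ratio exceeds $K/12$, and $K$ is arbitrary. ∎

The argument of [1] fails in Case (i), sub-case (b), of its Lemma IV.6. It assumes there that, when C2 rejects $N_o$, the remaining sectors score no more than $N_i$. Comparison C1 shows only that they score no more than $N_o$.

## IV. Algorithms

Both algorithms below capture a fixed fraction of *all* intruders, so the offline optimum plays no part in the proofs.

### A. Radial Compare and Capture

Assume that $\frac{1-\rho}{v}\ge2+\rho$, so that $v<\frac12$, and define

$$b=\frac{(1+v)\rho}{1-2v}.$$

The assumption rearranges to $b\le1$. Radial Compare and Capture (RaCaC) partitions the cone into $m$ equal sectors and makes one radial round trip in each epoch.

> **Algorithm 1: Radial Compare and Capture**
>
> At each time $2bk$, for $k=0,1,2,\dots$:
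>
> 1. Let $B_k$ be the set of intruders with radius in $\big((1+v)\rho,\ b\big]$. Count intruders already captured as if they had kept moving.
> 2. Choose a sector with the most members of $B_k$.
> 3. Move along its bisector to radius $b$ and back to the origin, at unit speed.

**Lemma IV.1.** *If $\frac{1-\rho}{v}\ge2+\rho$, $m\ge2$ and $b\sin(\theta/m)\le r$, then RaCaC captures at least a fraction $1/m$ of all intruders.*

*Proof.* An intruder starts at radius $1\ge b$ and advances by $2bv=b-(1+v)\rho$ per epoch. This is the length of the half-open interval in step 1, so each intruder belongs to exactly one $B_k$. The chosen sector holds at least $|B_k|/m$ members of $B_k$. It suffices to show that all of these are captured.

Take one of them, with radius $y$ at the start of the epoch and at angle $\beta\le\theta/m\le\pi/2$ from the bisector. After time $u$, its projection on the bisector is at radius $(y-vu)\cos\beta$. The outbound vehicle, at radius $u$, reaches this projection at some time $u\le y/(1+v)\le b$. At that time the intruder has radius $y-vu\ge y/(1+v)>\rho$, so it has not been lost. Its distance from the vehicle is $(y-vu)\sin\beta\le b\sin(\theta/m)\le r$. ∎

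**Theorem IV.2 (RaCaC competitiveness).** *Suppose that (1) and (2) hold. Let $m=2$ if $n=2$, and $m=\lceil5n/4\rceil$ if $n\ge3$. Then RaCaC captures at least a fraction $1/m$ of all intruders. In particular, it is $\frac{3n-1}{2}$-competitive.*

*Proof.* By (2) and the definition of $D$,

$$\frac1{\rho\cos s}\le D\le\frac{2\rho}{\cos s}.$$

Hence $\rho\ge1/\sqrt2$ and $D\ge1/\rho$. Now (1) gives $\frac{1-\rho}{v}\ge\frac3\rho>2+\rho$, and

$$v\le\frac{\rho(1-\rho)}3\le\frac{\sqrt2-1}{6}<\frac1{14}.$$

Therefore $b\le\min\{1,\ 5\rho/4\}$. We check the last hypothesis of Lemma IV.1.

If $n\ge3$, then $\theta/m\le4s/5$, so $b\sin(\theta/m)\le\rho s\le\rho\tan s=r$.

If $n=2$, then $D=2r$, so $b\sin(\theta/2)\le\sin s\le\frac1{2\cos s}\le\frac D2=r$.

The lemma thus applies. Finally, $m\le\frac{3n-1}2$: we have $m=2,4,5$ for $n=2,3,4$, and $m\le\frac{5n+3}4\le\frac{3n-1}2$ for $n\ge5$. ∎

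### B. Greedy Patrol

This subsection treats the weaker condition (2′), which allows $v$ to be close to $1$. It is not needed for Theorem IV.2.

Call the time interval $[jD,(j+1)D]$ *step $j$*. A *patrol* is a random trajectory that does not depend on the input. It is generated by choices $\omega_1,\omega_2,\dots$ from finite sets, where $\omega_1,\dots,\omega_{j-1}$ determine it up to time $jD$.

The vehicle *covers* an angle $\varphi$ when it is within distance $r$ of $(\rho,\varphi)$. A patrol is *$c$-covering* if

$$\Pr\big(\varphi\text{ is covered at time }\tau\ \big|\ \omega_1,\dots,\omega_{j-1}\big)\ge1/c\tag{3}$$

for every $j\ge1$, every $\tau$ in step $j+2$ and every $\varphi\in[-\theta,\theta]$. An intruder is *met* if its angle is covered at its due time. Every intruder that is met is captured.

> **Algorithm 2: Greedy Patrol**
>
> Follow the patrol, but make its choices deterministically. At time $jD$, give $\omega_j$ the possible value that maximizes the conditional expected number of intruders met, among those released before $jD$.

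**Lemma IV.3.** *If (1) holds, $D>0$ and the patrol is $c$-covering, then Greedy Patrol captures at least a fraction $1/c$ of all intruders.*

*Proof.* Applying (3) with a larger index and averaging shows that it holds for all $\tau\ge(j+2)D$. Let $\Phi_j$ be the maximum attained at time $jD$, and put $\Phi_0=0$.

Let $M_j$ be the number of intruders released in $[(j-1)D,jD)$. By (1), none of them is due before $(j+2)D$. A maximum is at least an average, so $\Phi_j\ge\Phi_{j-1}+M_j/c$. Once all due times have passed, $\Phi_j$ is the number of intruders actually met. ∎

Our patrols use the arc of radius $x$ between the angles $-z$ and $z$, where

$$x=R\cos2s<\rho,\qquad z=(n-1)s<\theta.$$

Put $w=(n+1)s$. Let $g$ be the triangle wave with $g(X)=X$ on $[-w,w]$ and $g(X+2w)=-g(X)$. A *phase* $X\in\mathbb R/4w\mathbb Z$ denotes the point of the arc whose angle is $g(X)$ clipped to $[-z,z]$. This angle is a $1$-Lipschitz function of $X$.

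**Lemma IV.4.** *Let $n\ge2$.*

*(a) Each $\varphi\in[-\theta,\theta]$ is covered from at least two of any $2(n+1)$ phases spaced $2s$ apart.*

*(b) Any two points of the arc are joined by a path in $\mathcal E(\theta)$ of length at most $D$.*

*(c) We have $xw\le2D$. If $n\ge3$ and $\theta\le\sqrt3$, then $xw\le D$.*

*Proof.* (a) Since $x^2+\rho^2-2x\rho\cos s=R^2\sin^2s=r^2$, the point $(x,\alpha)$ covers $\varphi$ whenever $\alpha\in J=[\varphi-s,\varphi+s]$. The interval $J$ meets $[-z,z]$, so clipping maps $J$ into itself. Also $J\subseteq[-w,w]$, so $g^{-1}(J)$ contains two disjoint half-open arcs of length $2s$. Each contains one of the given phases.

(b) Use the chord if $z<\pi/2$, and pass through the origin otherwise.

(c) Put $h(u)=u\cos2s+\sin2s$, so that $h(u)\le\sqrt{u^2+1}$. Since $2s\cos2s\le\sin2s$, we have $xw\le R\,h(z)$.

If $z\ge\pi/2$, then $D=2R$. Here $h(z)\le\sqrt{\pi^2+1}<4$, and $h(z)\le2$ when $z\le\sqrt3$.

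If $z<\pi/2$, then $D=2R\sin z$. As $s\le z$, we get $h(z)\le z+2\sin z\le4\sin z$. When $n\ge3$ we also have $z\ge2s$. The concave function $2\sin u-h(u)$ is nonnegative at $u=2s$ and at $u=\pi/2$, and hence at $u=z$. ∎

**Theorem IV.5 (Greedy Patrol competitiveness).** *Suppose that (1) and (2′) hold. With a suitable patrol, Greedy Patrol is*

*(i) $(n+1)$-competitive if $n\ge3$ and $\theta\le\sqrt3$;*

*(ii) $\frac{3n+3}2$-competitive with no further restriction.*

*Proof.* By Lemma IV.3, it suffices to construct covering patrols. We describe a motion that begins at phase $0$ at time $D$. Condition (3) concerns only times from $3D$ on, and the vehicle can join the motion by then. Indeed, by (2′) it reaches the arc by time $2D$. By Lemma IV.4(b), it can then use step $2$ to reach the position that $\omega_1,\omega_2$ prescribe for time $3D$.

Let $\xi_1,\xi_2,\dots$ be independent. For even $j$, let $\xi_j$ be uniform on $\{-w,w\}$. For odd $j$, let it be uniform on $\{-ns,-(n-2)s,\dots,ns\}$. Then $|\xi_j|\le w$, and $\xi_j+\xi_{j+1}$ is uniform on the $2(n+1)$ values $\pm s,\pm3s,\dots,\pm(2n+1)s$.

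*Case (i).* Take $\omega_j=\xi_j$, and during step $j$ change the phase by $\xi_j$ at a constant rate. The speed is at most $xw/D\le1$. Condition on $\xi_1,\dots,\xi_{j-1}$ and on $\xi_{j+2}$. At any time in step $j+2$, the phase is then uniform on $2(n+1)$ phases spaced $2s$ apart. Lemma IV.4(a) gives (3) with $c=n+1$.

*Case (ii).* Each step is now one of two kinds.

- In a *slide*, the phase changes by $\xi_j/2$ at a constant rate. The speed is at most $xw/(2D)\le1$.
- In a *jump*, the phase changes by $\xi_j/2+2w$. The vehicle reaches its new position by Lemma IV.4(b).

Let $a$ be the number of slides since the last jump, or since time $D$ if there has been none. Independently of the $\xi$'s, step $j$ is a jump with probability $0$ if $a=0$, $\frac13$ if $a=1$, and $\frac14$ if $a\ge2$. The choice $\omega_j$ consists of $\xi_j$ and the kind of step $j$.

Write S for a slide and J for a jump. Given the value of $a$ at time $jD$, the kinds of steps $j,j+1,j+2$ have the following probabilities.

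| | $a=0$ | $a=1$ | $a\ge2$ |
|---|---|---|---|
| SSS | $\frac12$ | $\frac38$ | $\frac{27}{64}$ |
| JSS or SJS | $0+\frac13$ | $\frac29+\frac16$ | $\frac16+\frac3{16}$ |

Every entry is at least $\frac13$. Condition on $\omega_1,\dots,\omega_{j-1}$ and on $\xi_{j+2}$, and fix a time in step $j+2$. Given either row, the vehicle is on the arc and its phase is uniform on $2(n+1)$ consecutive values spaced $s$ apart.

The two sets of values differ by $2w$. Together they form $4(n+1)$ phases spaced $s$ apart, that is, two interleaved families as in Lemma IV.4(a). At least four of these phases cover $\varphi$. The probability in (3) is therefore at least

$$4\cdot\frac13\cdot\frac1{2(n+1)}=\frac2{3n+3}.\qquad∎$$

## V. Numerical Comparison and Observations

The table lists the competitive ratios for several values of $n$.

| Bound | Conditions | $n=2$ | $3$ | $4$ | $10$ | $20$ |
|---|---|---|---|---|---|---|
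| Stated in [1] | (1), (2) | 2.5 | 4 | 5.5 | 14.5 | 29.5 |
| Theorem IV.2 | (1), (2) | 2 | 4 | 5 | 13 | 25 |
| Theorem IV.5(i) | (1), (2′), $n\ge3$, $\theta\le\sqrt3$ | n/a | 4 | 5 | 11 | 21 |
| Theorem IV.5(ii) | (1), (2′) | 4.5 | 6 | 7.5 | 16.5 | 31.5 |

Under (1) and (2), RaCaC lowers the leading coefficient from $3/2$ to $5/4$. These conditions force $\rho\ge1/\sqrt2$ and $v<1/14$, so (2′) admits many more instances. The restriction $\theta\le\sqrt3$ in the third row allows all three angles $\pi/4$, $\pi/3$ and $\pi/2$ plotted in [1].

## VI. Conclusion and Future Directions

Under conditions (1) and (2), SNP can have an unbounded competitive ratio. Under the same conditions, radial round trips into the fullest sector attain the ratio $\frac{3n_s-1}2$ that was stated for it.

When (2) is weakened to (2′), we obtain this ratio for $n_s\ge3$ and $\theta\le\sqrt3$, and come within an additive $2$ of it otherwise. We leave open whether that gap can be closed for $n_s=2$ and for wider cones.
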